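\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs for Greedy Maximization of Nonsubmodular Functions
under Multiple Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two approximation theorems of Ye,
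Liu, Chi and Gupta on maximizing a monotone set function under several monotone
set-function constraints. For their parallel greedy algorithm, we compare with
the optimum at just one iteration per block, the one with the smallest
gain-to-cost ratio. This avoids the usual recurrence and gives a stronger
guarantee, in which the submodularity ratio no longer appears. For their general
greedy algorithm, one inequality per step and the arithmetic--geometric mean
inequality replace a linear program, its dual and a Lagrange multiplier
argument. We prove this second theorem as printed. We also show by an example
that a minimum in its statement must become a maximum under two other readings
of its definitions, and we prove that version as well.
\end{abstract}

\section{Introduction}
We revisit the analysis of greedy algorithms for the problem
\begin{equation}\tag{P1}\label{eqn:P1}
\begin{split}
&\max_{\A\subseteq\CS} f(\A)\\
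&\ \text{s.t. } h_i(\A\cap\CS_i)\le H_i,\quad \forall i\in[n].
\end{split}
\end{equation}
Here the finite set $\CS$ is the union of nonempty blocks $\CS_1,\dots,\CS_n$,
the functions $f,h_1,\dots,h_n:2^{\CS}\to\R_{\ge0}$ are monotone nondecreasing,
and $H_i\ge0$. None of the functions has to be submodular. Ye, Liu, Chi and
Gupta \cite{ye} formulated \eqref{eqn:P1} to cover sensor scheduling and client
selection in federated learning. They proved two main theorems: one for a
parallel greedy algorithm on disjoint blocks \cite[Theorem~6]{ye}, and one for a
greedy algorithm on arbitrary blocks \cite[Theorem~9]{ye}.

The standard analysis of such algorithms goes back to
\cite{nemhauser,wolsey,khuller}. It compares every greedy step with the optimum,
obtains a recurrence for the optimality gap, and solves the recurrence.
Guarantees of the resulting exponential form are also known for nonsubmodular
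objectives and nonmodular costs (e.g., \cite{das,qian,srivastava}). The shortest
versions of the argument that we know, \cite[Lemma~3.1]{tang} and
\cite[Proposition~7]{baliga}, treat a submodular objective with one budget. Ye
et al.\ prove their first theorem by solving such a recurrence in each block and
then merging the blocks. They prove the second by linear programming duality. We
know of no other proof of either theorem.

This paper makes two contributions. First, we prove the theorem on the parallel
algorithm without a recurrence. In each block, a single number bounds both the
value collected by the algorithm and the value it has missed. The guarantee so
obtained is at least that of \cite{ye} on every instance. Second, we prove the
theorem on the general algorithm directly, without auxiliary optimization
problems, and we determine how its statement depends on the reading of the
definitions. The first proof borrows an idea from threshold algorithms, and the
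second ends with a classical step. Section~\ref{sec:comparisons} gives the
credits.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and identify an element $v$ with $\{v\}$. We fix an
optimal solution $\A^\star$ of \eqref{eqn:P1} and put
$\A_i^\star=\A^\star\cap\CS_i$ and $H=\sum_{i\in[n]}H_i$. As in \cite{ye},
marginal gains and costs are
\begin{equation}\label{eqn:marginals}
\delta_{\Z}(\X)=f(\X\cup\Z)-f(\X),\qquad
\delta^i_v(\X)=h_i\big((\X\cup v)\cap\CS_i\big)-h_i(\X\cap\CS_i).
\end{equation}

\section{Preliminaries}
The guarantees involve the following parameters (see \cite{ye} and, for their
origins, \cite{conforti,das,bian}).

\begin{defn}\label{def:ratios}
The \emph{submodularity ratio} $\gamma_f$ and the \emph{diminishing return
ratio} $\kappa_f$ are the largest numbers in $[0,1]$ such that
\begin{align*}
\gamma_f\,\delta_{\Z}(\X)&\le\sum_{v\in\Z\setminus\X}\delta_v(\X)
 &&\text{for all }\X,\Z\subseteq\CS,\\
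\kappa_f\,\delta_v(\Y)&\le\delta_v(\X)
 &&\text{for all }\X\subseteq\Y\subseteq\CS,\ v\in\CS\setminus\Y.
\end{align*}
\end{defn}

\begin{defn}\label{def:curvature}
The \emph{curvature} $\alpha_f$ of $f$ and the \emph{extended curvature}
$\tilde\alpha_i$ of $h_i$ are the smallest numbers in $[0,1]$ such that
\begin{align*}
(1-\alpha_f)\,\delta_v(\X)&\le\delta_v(\Y)
 &&\text{for all }\X\subseteq\Y\subseteq\CS,\ v\notin\Y,\\
(1-\tilde\alpha_i)\big(h_i(\X\cup v)-h_i(\X)\big)&\le h_i(\Y\cup v)-h_i(\Y)
 &&\text{for all }\X,\Y\subseteq\CS,\ v\notin\X\cup\Y.
\end{align*}
We abbreviate $\beta_i=1-\tilde\alpha_i$ and $\beta=\min_{i\in[n]}\beta_i$.
\end{defn}

The single-element inequalities extend to sets by telescoping.

\begin{lem}\label{lem:telescoping}
If $\X\subseteq\Y\subseteq\CS$ and $\Z\subseteq\CS\setminus\Y$, then
\begin{equation}\label{eqn:sets}
\kappa_f\,\delta_{\Z}(\Y)\le\delta_{\Z}(\X)
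\quad\text{and}\quad
(1-\alpha_f)\,\delta_{\Z}(\X)\le\delta_{\Z}(\Y).
\end{equation}
Moreover, for every $\X\subseteq\CS$ and $i\in[n]$,
\begin{equation}\label{eqn:budget}
\beta_i\sum_{v\in\A_i^\star\setminus\X}\delta^i_v(\X)\le H_i.
\end{equation}
\end{lem}
\begin{proof}
List $\Z$ as $z_1,z_2,\dots$ and let $\Z_k=\{z_1,\dots,z_k\}$. For
\eqref{eqn:sets}, apply the definitions of $\kappa_f$ and $\alpha_f$ to $z_k$
and the sets $\X\cup\Z_{k-1}\subseteq\Y\cup\Z_{k-1}$, and sum over $k$. For
\eqref{eqn:budget}, take $\Z=\A_i^\star\setminus\X$. Then
$\beta_i\delta^i_{z_k}(\X)\le h_i(\Z_k)-h_i(\Z_{k-1})$, and the right-hand sides
sum to at most $h_i(\A_i^\star)\le H_i$.
\end{proof}

\section{Approximation Algorithms}
Both algorithms and both assumptions in this section are those of \cite{ye}.
Ties may be broken arbitrarily, and the proofs do not depend on how the
algorithms rank a ratio with denominator zero. The first assumption is in force
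throughout.

\begin{assum}\label{ass:standing}
We have $f(\emptyset)=h_i(\emptyset)=0$ and $h_i(v)>0$ for all $i\in[n]$ and
$v\in\CS$.
\end{assum}

\subsection{Parallel Greedy Algorithm for Disjoint Blocks}

\begin{assum}\label{ass:disjoint}
The blocks $\CS_1,\dots,\CS_n$ are pairwise disjoint.
\end{assum}

Algorithm~\ref{alg:parallel} treats each block on its own and keeps the better
of a greedy set and a single element.\footnote{The output is feasible if
$h_i(v)\le H_i$ for all $v\in\CS_i$, which can be arranged by first deleting the
other elements. The inequalities below do not use this condition.}

\begin{algorithm}[ht]
\caption{Parallel greedy algorithm \cite{ye}}\label{alg:parallel}
\begin{algorithmic}[1]
\For{$i\in[n]$, independently}
  \State $\W\gets\CS_i$, \ $\A\gets\emptyset$, \
         $\B_i^r\gets$ a singleton in $\CS_i$ with the largest value of $f$
  \While{$\W\ne\emptyset$}
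    \State remove from $\W$ an element $v$ maximizing
           $\delta_v(\A)/\delta^i_v(\A)$
    \State add $v$ to $\A$ if $h_i(\A\cup v)\le H_i$, and reject it otherwise
  \EndWhile
  \State $\A_i^r\gets$ whichever of $\A$ and $\B_i^r$ has the larger value of $f$
\EndFor
\State \Return $\A^r=\bigcup_{i\in[n]}\A_i^r$
\end{algorithmic}
\end{algorithm}

\begin{defn}\label{def:greedy ratio}
If an element of block $i$ is rejected, let $u_i$ be the first such element, and
let $\G_i$ be the set $\A$ at that moment. The \emph{greedy submodularity ratio}
$\tilde\gamma_f\in[0,\infty]$ is the supremum of the numbers $t$ such that
$t\,\delta_{u_i}(\G_i)\le f(\B_i^r)$ for all these blocks. We put
$\theta=\min\{1,\tilde\gamma_f\}$.
\end{defn}

\begin{thm}\label{thm:parallel}
Under Assumption~\ref{ass:disjoint}, the output of Algorithm~\ref{alg:parallel}
satisfies
\begin{align}
f(\A^r)&\ge(1-\alpha_f)\,\kappa_f\,\theta\,\frac{\beta}{2+\beta}\,f(\A^\star)
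\label{eqn:new}\\
&\ge\frac{(1-\alpha_f)\kappa_f\min\{1,\tilde\gamma_f\}}{2}\,
\min_{i\in[n]}\big(1-e^{-(1-\tilde\alpha_i)\gamma_f}\big)\,f(\A^\star).
\label{eqn:old}
\end{align}
\end{thm}

The bound \eqref{eqn:old} is \cite[Theorem~6]{ye}. The proof is in
Appendix~\ref{app:parallel}, and its idea is as follows. Let $\rho$ be the
smallest ratio selected in block $i$ up to and including the first rejection.
The elements selected so far overflow the budget, so together they are worth at
least $\rho H_i$. On the other hand, when $\rho$ was selected it was the largest
ratio available, so the gains of the missing optimal elements then summed to at
most $\rho H_i/\beta_i$. Eliminating $\rho$ completes the analysis of the block.

\subsection{Greedy Algorithm for Arbitrary Blocks}
Algorithm~\ref{alg:general} does not need Assumption~\ref{ass:disjoint}. Let
$q_1,\dots,q_m$ be the elements it accepts, in order, and let
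$\A_j^g=\{q_1,\dots,q_j\}$. For $0\le j<m$, let $i_j$ be the index selected
together with $q_{j+1}$, and denote the gain and the cost of this step by
\[
d_j=\delta_{q_{j+1}}(\A^g_j),\qquad c_j=\delta^{i_j}_{q_{j+1}}(\A^g_j).
\]
We assume $m\ge1$, since otherwise there is no guarantee to prove. Then $H>0$ by
Assumption~\ref{ass:standing}.

\begin{algorithm}[ht]
\caption{General greedy algorithm \cite{ye}}\label{alg:general}
\begin{algorithmic}[1]
\State $\W\gets\CS$, \ $\A^g\gets\emptyset$
\While{$\W\ne\emptyset$}
  \State select $(v,i)\in\W\times[n]$ maximizing
         $\delta_v(\A^g)/\delta^i_v(\A^g)$, and remove $v$ from $\W$
  \State add $v$ to $\A^g$ if $\A^g\cup v$ is feasible for \eqref{eqn:P1}
\EndWhile
\State \Return $\A^g$
\end{algorithmic}
\end{algorithm}

The next definition is \cite[Definition~8]{ye} with the denominators cleared.

\begin{defn}\label{def:choice}
For $0\le j<m$, the \emph{greedy choice ratio} $\psi_j$ is the largest real
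number such that
\begin{equation}\label{eqn:choice}
\psi_j\,c_j\,\delta_v(\A_j^g)\le d_j\,\delta^i_v(\A_j^g)
\qquad\text{for all }v\in\A^\star\setminus\A_j^g\text{ and all }i\in[n].
\end{equation}
If every real number qualifies, a case left undefined in \cite{ye}, we set
$\psi_j=0$.
\end{defn}

Thus $\psi_j\ge0$, and $\psi_j=0$ whenever $d_j=0$.

By \eqref{eqn:marginals}, $\delta_v^i$ vanishes for $v\notin\CS_i$. When the
blocks differ, \eqref{eqn:choice} can therefore force $\psi_jc_j=0$. Two other
readings avoid this. They are suggested by the footnote after
\cite[Definition~8]{ye} and by \cite[Appendix~B]{ye}, respectively.
\begin{itemize}
\item[(V1)] Algorithm~\ref{alg:general} and \eqref{eqn:choice} use only the
pairs $(v,i)$ with $v\in\CS_i$.
\item[(V2)] All pairs are used, but $\delta^i_v(\X)$ stands for
$h_i(\X\cup v)-h_i(\X)$.
\end{itemize}
Lemma~\ref{lem:telescoping} and its proof hold verbatim under both. The
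following theorem covers all three readings.

\begin{thm}\label{thm:general}
Let $B=\frac{(1-\alpha_h)\gamma_f}{H}\sum_{j=0}^{m-1}\psi_jc_j$. The output of
Algorithm~\ref{alg:general} satisfies
\begin{equation}\label{eqn:general}
f(\A^g)\ge\Big(1-\big(1-\tfrac{B}{m}\big)^m\Big)f(\A^\star)
\ge(1-e^{-B})f(\A^\star)
\end{equation}
\begin{itemize}
\item[(a)] with $\alpha_h=\min_{i\in[n]}\tilde\alpha_i$, under
\eqref{eqn:marginals} and Definition~\ref{def:choice} as stated;
\item[(b)] with $\alpha_h=\max_{i\in[n]}\tilde\alpha_i$, under
\textup{(V1)} or \textup{(V2)}.
\end{itemize}
\end{thm}

Part~(a) is \cite[Theorem~9]{ye} as printed. The proof, in
Appendix~\ref{app:general}, shows that the $j$th term of $B$ is at most the
fraction of the optimality gap closed at step $j$.

\begin{rem}\label{rem:minmax}
The argument in \cite[Appendix~B]{ye} sums over all constraints and uses
$1-\alpha_h\le1-\tilde\alpha_i$ for each of them. It therefore supports the
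maximum in (b), and not the printed minimum. We obtain the minimum in (a) by
using only the constraint of least curvature. Section~\ref{sec:example} shows
that (b) is false with the minimum.
\end{rem}

\subsection{Comparisons to Existing Proofs}\label{sec:comparisons}
First, consider Theorem~\ref{thm:parallel}. The proof in \cite[Appendix~A]{ye}
derives a gap recurrence, unrolls it into a product, maximizes the product over
the cost increments, and bounds the maximum by an exponential. The versions in
\cite{tang,baliga} save the maximization by using $1-x\le e^{-x}$, but keep the
recurrence. In our proof the single chain \eqref{eqn:chain} replaces all these
steps, and the exponential enters only to check that \eqref{eqn:new} implies
\eqref{eqn:old}. We retain from \cite{ye} the telescoping estimates and the
classical comparison of the first rejected element with the best singleton
\cite{wolsey,khuller}. The factor $\kappa_f$, which \cite{ye} spends on splitting
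$\A^\star$ into blocks, also pays for splitting it into elements. This is why
$\gamma_f$ disappears. When the bound \eqref{eqn:old} is positive, the ratio of
\eqref{eqn:new} to it is at least $\max\{1,2/(3\gamma_f)\}$, because
$1-e^{-\beta\gamma_f}\le\beta\gamma_f$.

Second, consider a submodular objective with one budget. Using one ratio to
bound the accepted elements from below and the missing elements from above is
the idea behind threshold algorithms \cite{bv,bmkk}, and it yields the constant
$1/3$ for a simple streaming algorithm \cite{huang}. There the threshold is a
parameter of the algorithm, whereas we read it off the greedy run. In this
special case the greedy ratios are nonincreasing, and Klimm and Knaack
\cite[Lemma~3(ii)]{klimm} use the current ratio in both directions within a
recurrence-based analysis. For \eqref{eqn:P1} the ratios need not be monotone,
so we take the smallest. We claim no improvement for this special case: our
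argument gives $1/3$ (Remark~\ref{rem:separable}), while larger constants are
known \cite{wolsey,tang,baliga}.

Third, consider Theorem~\ref{thm:general}. The proof in \cite[Appendix~B]{ye}
places the per-step inequalities in a linear program, solves the dual, and
minimizes the dual value with a Lagrange multiplier. We finish instead with the
classical product argument of \cite{nemhauser,khuller}, which \cite{ye} uses for
its other theorem. That step is not new. Our contribution is to observe that it
suffices here, and that part~(a) needs no sum over the constraints.

\section{A Numerical Example}\label{sec:example}
We show that \eqref{eqn:general} can fail under (V1) and (V2) if
$\alpha_h=\min_i\tilde\alpha_i$. Let $\CS_1=\{a,p_1,p_2,p_3\}$ and
$\CS_2=\{z\}$, with $H_1=12$ and $H_2=1$. Let $f$ be additive, with $f(a)=3$,
$f(p_k)=2$ and $f(z)=0$. Let $h_1(\A)=|\A|+9t(\A)$, where $t(\A)$ counts how many
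of the two sets $\{a\}$ and $\{p_1,p_2,p_3\}$ meet $\A$. Let $h_2$ be additive,
with weight $10$ on each element of $\CS_1$ and weight $1$ on $z$. Then
$\gamma_f=1$ and $\min_i\tilde\alpha_i=\tilde\alpha_2=0$.

No feasible set contains both $a$ and some $p_k$, since $h_1(\{a,p_k\})=20$.
Hence $\A^\star=\{p_1,p_2,p_3\}$ is optimal, with value $6$. Under either
reading, Algorithm~\ref{alg:general} first accepts $a$, whose ratio is $3/10$
against $2/10$ for each $p_k$. It then rejects every $p_k$ and accepts $z$. Thus
$c_0=10$, $\psi_0=3/2$ and $\psi_1=0$, and the minimum would give $B=15/13$. But
$f(\A^g)/f(\A^\star)=1/2<1-e^{-1}<1-e^{-15/13}$.

\section{Conclusion}
The guarantee of \cite{ye} for the parallel greedy algorithm follows, in a
stronger form, from one iteration per block. The guarantee for the general
algorithm follows from one inequality per step. It holds with the least
constraint curvature under the printed definitions, and with the greatest under
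the two variants.

\appendix
\section{Proof of Theorem~\ref{thm:parallel}}\label{app:parallel}
Both bounds vanish if $\beta=0$, so let $\beta>0$. All denominators in
Algorithm~\ref{alg:parallel} are then positive, since
$\delta_v^i(\A)\ge\beta_ih_i(v)>0$ for $v\in\CS_i\setminus\A$.

\begin{lem}\label{lem:block}
For each $i\in[n]$ there is a set $\CP_i\subseteq\CS_i$ with
\[
f(\CP_i)\le f(\A_i^r)\qquad\text{and}\qquad
\theta\beta_i\sum_{v\in\A_i^\star\setminus\CP_i}\delta_v(\CP_i)\le2f(\A_i^r).
\]
\end{lem}
\begin{proof}
If nothing in block $i$ is rejected, take $\CP_i=\CS_i$. Otherwise, among the
iterations up to and including the rejection of $u_i$, choose one whose selected
ratio $\rho\ge0$ is smallest. Let $\CP_i$ be the set $\A$ at the start of that
iteration. Then $\CP_i\subseteq\G_i$, so $f(\CP_i)\le f(\G_i)\le f(\A_i^r)$.

In that iteration $\W=\CS_i\setminus\CP_i$, so
$\delta_v(\CP_i)\le\rho\,\delta^i_v(\CP_i)$ for all
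$v\in\A_i^\star\setminus\CP_i$. Hence
\begin{equation}\label{eqn:chain}
\beta_i\sum_{v\in\A_i^\star\setminus\CP_i}\delta_v(\CP_i)
\ \le\ \rho H_i
\ \le\ \rho\,h_i(\G_i\cup u_i)
\ \le\ f(\G_i\cup u_i).
\end{equation}
The first inequality uses \eqref{eqn:budget}. The second holds because $u_i$ was
rejected. The third holds because each element of $\G_i\cup u_i$, when selected,
had gain at least $\rho$ times its cost. Finally, by
Definition~\ref{def:greedy ratio},
$\theta f(\G_i\cup u_i)\le f(\G_i)+f(\B_i^r)\le2f(\A_i^r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Starting from $\emptyset$, add the disjoint sets $\CP_1,\dots,\CP_n$ in turn,
and then the remaining elements of $\A^\star$ one at a time. The gains total at
least $f(\A^\star)$. By \eqref{eqn:sets}, $\kappa_f$ times the gain of $\CP_i$ is
at most $f(\CP_i)$, and $\kappa_f$ times the gain of
$v\in\A_i^\star\setminus\CP_i$ is at most $\delta_v(\CP_i)$. With
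Lemma~\ref{lem:block}, this gives
\[
\theta\beta\kappa_f\,f(\A^\star)
\le\theta\beta\sum_{i\in[n]}\Big(f(\CP_i)
   +\sum_{v\in\A_i^\star\setminus\CP_i}\delta_v(\CP_i)\Big)
\le(\beta+2)\sum_{i\in[n]}f(\A_i^r).
\]
Adding the disjoint sets $\A_1^r,\dots,\A_n^r$ in turn and using
\eqref{eqn:sets} with $\X=\emptyset$ gives
$(1-\alpha_f)\sum_if(\A_i^r)\le f(\A^r)$. This proves \eqref{eqn:new}.

On $x\ge0$ the function $(2+x)e^{-x}$ has second derivative $xe^{-x}\ge0$, so it
lies above its tangent $2-x$ at $0$. Equivalently,
\begin{equation}\label{eqn:scalar}
\frac{x}{2+x}\ge\frac{1-e^{-x}}{2}.
\end{equation}
Taking $x=\beta$ and using $\gamma_f\le1$ yields \eqref{eqn:old}.
\end{proof}

\begin{rem}\label{rem:separable}
Lemma~\ref{lem:block} also gives the bound for separable objectives in
\cite[Remark~7]{ye}. By Definition~\ref{def:ratios}, the sum in the lemma is at
least $\gamma_f(f(\A_i^\star)-f(\CP_i))$. With $x=\beta\gamma_f$, it follows that
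$f(\A_i^r)\ge\theta\frac{x}{2+x}f(\A_i^\star)$. If
$f(\A)=\sum_if(\A\cap\CS_i)$ for all $\A$, then summing over $i$ and applying
\eqref{eqn:scalar} gives
$f(\A^r)\ge\theta\frac{x}{2+x}f(\A^\star)
\ge\frac{\theta}{2}(1-e^{-\beta\gamma_f})f(\A^\star)$.
\end{rem}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Put $\Delta_j=f(\A^\star)-f(\A_j^g)$, which is nonnegative because $\A_j^g$ is
feasible. Put $b_j=(1-\alpha_h)\gamma_f\psi_jc_j/H\ge0$, so that
$B=\sum_{j<m}b_j$. By monotonicity and Definition~\ref{def:ratios},
$\gamma_f\Delta_j\le\sum_{v\in\A^\star\setminus\A_j^g}\delta_v(\A_j^g)$.

In case (a), fix $i$ with $\beta_i=1-\alpha_h$. Since $\delta_v^i$ vanishes for
$v\notin\CS_i$, \eqref{eqn:choice} and \eqref{eqn:budget} give
\[
Hb_j\Delta_j
\le\beta_i\sum_{v\in\A^\star\setminus\A_j^g}\psi_jc_j\,\delta_v(\A_j^g)
\le d_j\,\beta_i\sum_{v\in\A_i^\star\setminus\A_j^g}\delta^i_v(\A_j^g)
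\le d_jH.
\]
In case (b), $1-\alpha_h\le\beta_i$ for every $i$, and the sets $\A_i^\star$
cover $\A^\star$. The same two inequalities, now needed only for $v\in\CS_i$,
give
\[
Hb_j\Delta_j
\le\sum_{i\in[n]}\beta_i\sum_{v\in\A_i^\star\setminus\A_j^g}
   \psi_jc_j\,\delta_v(\A_j^g)
\le\sum_{i\in[n]}d_jH_i=d_jH.
\]
Since $d_j=\Delta_j-\Delta_{j+1}$, in both cases
$0\le\Delta_{j+1}\le(1-b_j)\Delta_j$. If $\Delta_j>0$, this forces $b_j\le1$. If
$\Delta_j=0$, then $d_j=0$, so $\psi_j=0$ and $b_j=0$. All factors $1-b_j$ are
therefore nonnegative, and the arithmetic--geometric mean inequality gives
\[
\Delta_m\le\Delta_0\prod_{j=0}^{m-1}(1-b_j)
\le\Delta_0\Big(1-\frac Bm\Big)^m\le\Delta_0\,e^{-B}.
\]
As $\Delta_0=f(\A^\star)$ and $\Delta_m=f(\A^\star)-f(\A^g)$, this is
\eqref{eqn:general}.\qed

\end{document}
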